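# Tight Bounds for Vertex Branching in an Idealized Exact Algorithm for the Maximum-Weight Connected Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact algorithm of Rehfeldt and Koch for the maximum-weight connected subgraph problem combines $\mathcal{NP}$-hard reduction tests, primal heuristics, a directed cut relaxation, and branching on vertices. This article asks how small its search tree can become if the first two components are idealized. The optimal value is known, everything that lies in no remaining optimal solution can be deleted for free, and the domination tests are evaluated exactly.

We construct $n$-vertex instances with only four positive vertices, and weight $-1$ elsewhere, on which every choice of branching vertices still produces $n^{\Omega(\log n)}$ nodes. Dynamic programming solves these instances in polynomial time. More generally, for instances without zero weights and with at most $s$ positive vertices, where $4\le s\le n^{1-\varepsilon}$, the worst-case size of the smallest search tree is $n^{\Theta(s\log n)}$. The upper bound relies on the idealization. The lower bound does not cover branching on arcs or general cutting planes.

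## 1 Introduction

Exact solvers for the *maximum-weight connected subgraph problem* (MWCSP) rarely need to branch. The problem asks, for an undirected graph $G=(V,E)$ with weights $p:V\to\mathbb Q$, for a connected subgraph of maximum total vertex weight. Rehfeldt and Koch [13] solve it by combining reduction techniques and heuristics with a directed cut formulation, and they branch on vertices if a gap remains. They observe that few positive vertices survive preprocessing. They also prove that several of their tests are $\mathcal{NP}$-hard to apply at full strength, and they propose further reduction techniques as a direction for improvement.

How far can such improvements go? With $s$ positive vertices, dynamic programming solves the MWCSP in time $3^s|V|^{O(1)}$ [3, 8]. For a fixed number of terminals there are also polynomial LP-based methods for the related Steiner tree problem [14]. One might therefore expect that strong reductions and a good branching rule keep the search tree polynomial when $s$ is fixed. This article shows that the expectation already fails for $s=4$.

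Lower bounds for branch-and-bound go back to Jeroslow [9] and to Chvátal [5], who also allowed dominance rules. Recent bounds hold for general disjunctions [6], even for the polynomially solvable lot-sizing problem [7]. The relaxations of the MWCSP are compared in [12]. The closest earlier work is that of Vicari [15]. He shows that the directed cut relaxation with flow-balance constraints is exact for Steiner tree instances with three terminals and, building on [4], obtains integrality gaps from discretized simplices. A gap alone says little about the search tree, since one branching may remove it. We know of no earlier superpolynomial lower bound for this relaxation with a bounded number of terminals, even without reductions.

Section 2 defines the idealized algorithm. Section 3 constructs the hard instances, and Section 4 proves the lower bound. Section 5 gives a branching strategy that matches it up to a constant factor in the exponent.

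### 1.1 Preliminaries and Notation

Let $n:=|V|$, $T:=\{v\in V\mid p(v)>0\}$, and $s:=|T|\ge1$. The optimal value is denoted by $OPT$. An *optimal tree* is a subtree of $G$ of weight $OPT$. For a function $f$ and a finite set $U$, write $f(U):=\sum_{u\in U}f(u)$.

A *node* of the search is a pair $(H,F)$, where $H$ is a subgraph of $G$ and $F\subseteq V(H)$ is the set of *fixed* vertices. A vertex of $H$ is *free* if it is neither fixed nor positive. An optimal tree is *live* at $(H,F)$ if it is a subgraph of $H$ and contains $F$. The sets $\delta^-(U)$ and $\delta^+(U)$ of entering and leaving arcs refer to the bidirected version of $H$.

## 2 An Idealized Exact Algorithm

### 2.1 Bounding

For a node $(H,F)$ and a root $r\in F$, consider the following linear program.

**Formulation 1.** *Directed Cut Relaxation with Flow Balance*

$$
\begin{aligned}
\max\ \ p^Ty&\\
x(\delta^-(v))&=y(v) &&\text{for all } v\ne r,\\
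x(\delta^-(U))&\ge y(v) &&\text{for all } v\in U\subseteq V(H)\setminus\{r\},\\
x(\delta^+(v))&\ge y(v) &&\text{for all free } v,\\
0\le x(v,w)&\le y(v) &&\text{for all arcs } (v,w),\\
y(v)&=1 &&\text{for all } v\in F,\\
x(\delta^-(r))=0,\quad y&\le 1 .
\end{aligned}
$$

The third line consists of the flow-balance constraints of [10]. Every feasible point extends, with the same objective value, to the LP relaxation of the formulation *TransCut* of [13] together with its constraints (30) and (31). To see this, give the two auxiliary arcs of an unfixed positive vertex $t$ the values $y(t)$ and $1-y(t)$.

In turn, *TransCut* is at least as strong as the node separator relaxation of [1], by [13, Proposition 14]. The lower bound below is proved for Formulation 1, and the upper bound uses only node separator inequalities. Both therefore hold for all of these relaxations.

### 2.2 Reducing and Branching

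Two kinds of *reduction steps* are allowed at a node $(H,F)$.

**(R1)** Delete an unfixed vertex or an edge that lies in no live tree, or fix a vertex that lies in all live trees.

**(R2)** Let $W$ be a set of free vertices, and let $X\subseteq V(H)\setminus W$ induce a connected subgraph of $H$. Suppose that every vertex outside $W$ with a neighbor in $W$ belongs to $X$ or has a neighbor in $X$. Let $X_0$ be the set of free vertices of $X$.

- (a) If $p(w)\le p(X_0)$ for all $w\in W$, delete $W$.
- (b) If $p(W)\le p(X_0)$, delete a vertex of $W$ or an edge with an end in $W$, provided that every live tree containing this element contains all of $W$.

Rule (R1) subsumes every deletion or fixing test, known or not, that preserves all optimal trees. On instances without zero weights, this includes the bound-based tests of [13] with the best possible decomposition. It also includes the bottleneck distance tests and the combined tests of [13] with exact distances.

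The remaining new tests of [13] are the domination tests of its Propositions 8 and 9, which may discard optimal solutions. They are covered by (R2), with no limit on the size of $W$ or $X$. The older routines that [13] takes from earlier work, such as contractions, are not modelled.

*Branching* on a vertex $v\in V(H)\setminus F$ creates the children $(H-v,F)$ and $(H,F\cup\{v\})$. A node may be *closed* in each of the following cases:

- it has no live tree;
- Formulation 1 has value at most $OPT$ for some $r\in F$;
- all weights are integral, and Formulation 1 has value less than $OPT+1$ for some $r\in F$.

An *ideal search tree* starts at $(G,\emptyset)$. At every node it performs any number of reduction steps and then either branches or closes the node. No restriction is placed on how these decisions are computed.

## 3 Hard Instances

The idea is to let the junction of an optimal tree lie anywhere in a three-dimensional simplex. At any such place, a small fractional structure can replace the junction and improve the objective by one. The algorithm must therefore locate the junction.

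Fixing a vertex reveals little about this location, because the vertex may just lie on one of the four paths leading there. Deleting a vertex reveals even less, because every lattice point will have many representatives.

### 3.1 A Lattice of Optimal Solutions

The graph in this section is a variant of the simplex graphs of [4, 15]. Let $e_0,\dots,e_3$ be the unit vectors of $\mathbb Z^4$, and put $|z|:=z_0+z_1+z_2+z_3$. For $m\ge 64$, let $B$ be the graph on
$$\{z\in\mathbb Z^4_{\ge0}\mid m-2\le|z|\le m\}$$
in which two distinct points are adjacent if each of the seven forms
$$z_0,\quad z_1,\quad z_2,\quad z_3,\quad z_0+z_1,\quad z_0+z_2,\quad z_0+z_3$$
differs by at most one between them. All degrees are at most $80$. The possible steps along edges include
$$e_i,\qquad e_i-e_j,\qquad e_j+e_l-e_i\quad(j,l\neq0\text{ in the last case}),$$
where $i,j,l$ are distinct.

For $a\in\mathbb Z^4_{\ge0}$ with $k:=m-|a|\ge8$, the set $\Sigma=\{z\in V(B)\mid z\ge a\}$ is a *simplex* of *side* $k$. Its *corners* are $\sigma_i:=a+ke_i$. Within a simplex we use local coordinates $z-a$, so that $\sigma_i=ke_i$ and $k-2\le|z|\le k$.

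An *$i$-path* is a path along which coordinate $i$ increases at every step. From every $z\in\Sigma$ there is an $i$-path in $\Sigma$ to $\sigma_i$: step by $e_i$ while $|z|<k$, and then by $e_i-e_j$ for any $j\ne i$ with $z_j>0$.

**Proposition 1.** *Every connected subgraph of $B$ that contains the corners of a simplex of side $k$ has at least $3k+1$ vertices.*

*Proof.* Take a spanning tree, and let $b'$ be the median of $\sigma_1,\sigma_2,\sigma_3$ in it. The path from $\sigma_0$ to $b'$ first meets the subtree connecting these three corners in some vertex $b$. Write $\{1,2,3\}=\{i,j,l\}$ so that $b$ lies between $b'$ and $\sigma_i$.

The five tree paths $\sigma_0b$, $\sigma_ib$, $bb'$, $b'\sigma_j$, and $b'\sigma_l$ are edge-disjoint. In local coordinates, their total length is at least
$$(k-b_0)+(k-b_i)+(b_0+b_i-b'_0-b'_i)+(k-b'_j)+(k-b'_l)=4k-|b'|\ge3k.\qquad\square$$

A *span* of $\Sigma$ is a tree in $B[\Sigma]$ that contains the corners and has $3k+1$ vertices. For example, the three straight paths from $\sigma_0$ to the other corners form a span. By Proposition 1 all leaves of a span are corners, so its degrees are at most four.

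A span is *proper* if it contains exactly one $B$-neighbor of each corner. In a proper span all four corners are leaves.

The next proposition shows that prescribing an arbitrary point costs only a constant factor in the side.

**Proposition 2.** *Let $\Sigma$ have side $k\ge64$, let $z\in\Sigma$, and let $k'$ be an integer with $8\le k'\le k/8$. There are a simplex $\Sigma'\subseteq\Sigma$ of side $k'$, with corners $\sigma'_h$, and pairwise disjoint $(\sigma'_h,\sigma_h)$-paths $Q_h$, $h=0,\dots,3$, with the following properties.*

1. *One of the paths contains $z$.*
2. *Every span of $\Sigma'$ meets each $Q_h$ only in $\sigma'_h$, and together with the four paths it forms a proper span of $\Sigma$.*

*Proof.* Use the local coordinates of $\Sigma$. Choose $i$ with $z_i\ge(k-2)/4\ge k'+6$, and choose distinct $j,l\in\{1,2,3\}\setminus\{i\}$. Starting at $z$, take $k-|z|\le2$ steps $e_j+e_l-e_i$ and then two steps $e_j-e_i$. The walk ends at a point $b$ with
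$$|b|=k,\qquad b_i\ge k'+2,\qquad b_j\ge2.$$
Put $a':=b-k'e_i$, and let $\Sigma'$ consist of the points of $\Sigma$ that are at least $a'$. This simplex has side $k'$, and $\sigma'_i=b$.

Let $Q_i$ be the reversed walk followed by an $i$-path from $z$ to $\sigma_i$. For $h\ne i$, let $Q_h$ be any $h$-path in $\Sigma$ from $\sigma'_h$ to $\sigma_h$. The four paths have total length
$$\sum_h(k-k'-a'_h)=3(k-k').$$
Their union with a span of $\Sigma'$ is thus connected and has at most $3k$ edges and at most $3k+1$ vertices. Proposition 1 forces equality. Hence the union is a span, and the stated disjointness holds.

It remains to check that this span is proper. Every neighbor of $\sigma_h$ in $\Sigma$ has $h$-th coordinate $k-1$, and $Q_h$ contains exactly one such point. The simplex $\Sigma'$ contains none, because $a'_i,a'_j\ge2$. A path $Q_g$ with $g\neq h$ contains none, because its $g$-th coordinate is at least $k'$ throughout. □

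In particular, every simplex of side at least $64$ has a proper span.

### 3.2 A Fractional Solution

In a simplex of side $8$, put $o:=(0,2,2,2)$ and $u_{ij}=u_{ji}:=4e_i+4e_j$. Here and below, $\{i,j,l\}=\{1,2,3\}$. Let $\Gamma$ be the union of ten internally disjoint paths:

- a $0$-path from $o$ to $\sigma_0$, called the *stem*, which has eight edges;
- the three paths from $o$ to $u_{ij}$, each consisting of two steps $e_i+e_j-e_l$;
- the six paths from $u_{ij}$ to $\sigma_i$, each consisting of four steps $e_i-e_j$.

This is a subdivision of the well-known half-integral example with ratio $16/15$, usually attributed to Goemans, with a fourth terminal attached; compare [15, Figure 1].

Give the edges of the stem the value $x=1$ and all other edges the value $x=\frac12$. Set $y=1$ on the stem and on the corners, and $y=\frac12$ on the other $24$ vertices. Then
$$y(V(\Gamma))=24,\tag{1}$$
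whereas a span has $25$ vertices.

**Proposition 3.** *Every edge of $\Gamma$ lies in a span. Moreover, for each corner $\sigma$ there is an orientation of $\Gamma$ with the following properties.*

1. *No arc enters $\sigma$, and $x(\delta^+(\sigma))=1$.*
2. *Every $v\ne\sigma$ satisfies $x(\delta^-(v))=y(v)$, and the capacities $x$ admit a $(\sigma,v)$-flow of value $y(v)$.*
3. *Every $v$ that is not a corner satisfies $x(\delta^+(v))\ge y(v)$.*

*Proof.* Take the stem, the three paths ending in $u_{ij}$, and an $l$-path from $o$ to $\sigma_l$. They connect the corners with $8+2+4+4+6=24$ edges, so they form a span. The three spans of this kind cover $\Gamma$.

For $\sigma=\sigma_0$, orient all paths as $\sigma_0\to o\to u_{ij}\to\sigma_i$. The corner $\sigma_i$ receives half a unit through each of $u_{ij}$ and $u_{il}$.

For $\sigma=\sigma_l$, start from this orientation and reverse the stem and the two routes from $o$ to $\sigma_l$. Then $o$, and with it the stem, receives half a unit through each of $u_{il}$ and $u_{jl}$. The corner $\sigma_i$ receives half a unit along each of
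$$\sigma_l\to u_{il}\to\sigma_i\qquad\text{and}\qquad\sigma_l\to u_{jl}\to o\to u_{ij}\to\sigma_i.$$
The corner $\sigma_j$ is symmetric.

In both cases all vertices are reachable from $\sigma$, which settles the flows of value $\frac12$. The vertex $o$ has inflow $1$ and outflow $\frac32$, and each $u_{ij}$ has inflow $\frac12$ and outflow $1$. At the interior vertices of the ten paths, inflow equals outflow. □

### 3.3 From the Lattice to the MWCSP

Fix integers $q,L,N\ge1$, and set $m:=8^{L+1}$. Replace every point of $B$ by a *fiber* of $M$ vertices, and let $\pi$ map each vertex to its point. Edges will run only between fibers of adjacent points. If all such edges were present, domination would collapse the fibers. The following choice prevents this; the routine proof is in Appendix A.

**Proposition 4.** *For some $M=O(N+L)$, the edges can be chosen so that the resulting graph $G_0$ has the following property. Let $z\in V(B)$, and let $D,D'$ be disjoint sets of vertices in the fibers of the neighbors of $z$, with $|D|\le4$ and $|D'|\le80$. Then at least $N+3$ vertices in the fiber of $z$ are adjacent to all of $D$ and to none of $D'$.*

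A *lift* of a subgraph $J$ of $B$ is a subgraph of $G_0$ that $\pi$ maps isomorphically onto $J$. Choosing vertices one at a time gives:

**Corollary 5.** *Let $J\subseteq B$ have maximum degree at most four, and let $Z\subseteq V(G_0)$ with $|Z|\le N$. Every lift of an induced subgraph of $J$ that avoids $Z$ extends to a lift of $J$ that avoids $Z$.*

For $i=0,\dots,3$, select a vertex $t_i$ in the fiber of $me_i$. Let $G$ consist of $q$ disjoint copies of $G_0$, with $q-1$ additional edges that join the copies of $t_3$ into a path. Give the $4q$ selected vertices weight $3qm$ and all other vertices weight $-1$.

Lifts of spans connect all positive vertices at cost $q(3m-3)<3qm$. Every optimal tree therefore contains $T$. Applying Proposition 1 to the projections gives two facts:

- The optimal trees are exactly the trees that contain $T$ and have $q(3m+1)$ vertices. No connected subgraph containing $T$ has fewer vertices.
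- An optimal tree has at most one vertex in each fiber. Its part in each copy is a tree whose leaves are all positive.

## 4 The Lower Bound

The proof is an adversary argument in the spirit of the Prover–Delayer games for tree-like resolution [2, 11]. The adversary maintains regions of the graph in which the junction can still lie.

A *window* in a copy of $G_0$ consists of

- a simplex $\Sigma$ of side $8^{\ell+1}$, with $\ell\ge1$;
- four *ports*, one in the fiber of each corner of $\Sigma$;
- a set $Z$ of fewer than $N$ vertices, none of which is a port.

A tree is *admissible* for the window if it is a lift of a proper span of $\Sigma$ that contains the ports and avoids $Z$. Let $K$ be the union of all admissible trees. The vertices of $K$ other than the ports are called *inner*. They have weight $-1$, because a point $me_i$ in $\Sigma$ is necessarily a corner of $\Sigma$. The *value* of the window is
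$$\binom{N-|Z|+\ell}{\ell}.$$

A *position* at a node $(H,F)$ is a set of windows, at most one per copy, such that:

**(P1)** For each window, $K$ is a subgraph of $H$ and no inner vertex is fixed.

**(P2)** Some live tree contains an admissible tree for each window.

A live tree as in (P2) is called *regular*. The value of a position is the product of the values of its windows, so a position without windows has value one.

**Proposition 6.** *Let $S$ be regular, and let $A\subseteq S$ be admissible for some window. Then the rest of $S$ is attached to $A$ only at the ports. Every admissible tree $A'$ of that window is disjoint from $V(S)\setminus V(A)$, and replacing $A$ by $A'$ gives a regular tree.*

*Proof.* The part of $S$ in the copy has at most four leaves, and $A$ already has four. An additional edge at an inner vertex of $A$ would lead to a fifth.

The replacement therefore gives a connected subgraph of $H$ that contains $T\cup F$ and has no more vertices or edges than $S$. It cannot have fewer vertices. Both remaining claims follow. □

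Two consequences will be used repeatedly. Every vertex and edge of $K$ lies in a regular tree. Also, every inner vertex $v$ is avoided by some regular tree, by Corollary 5 applied to $Z\cup\{v\}$.

### 4.1 Bounding and Reducing

**Proposition 7.** *A node that has a position with at least one window cannot be closed.*

*Proof.* The node has a live tree by (P2). It suffices to show that Formulation 1 has value at least $OPT+1$ for every $r\in F$.

Apply Proposition 2 to the simplex of a window, with $k'=8$ and arbitrary $z$. Let $J$ be the union of the paths $Q_h$ and the graph $\Gamma$ of $\Sigma'$. By Propositions 2 and 3, each $Q_h$ meets $\Gamma$ only in $\sigma'_h$, and every edge of $J$ lies in a proper span of $\Sigma$ that contains all four paths. The degrees of $J$ are at most four, so $J$ has a lift $\tilde J$ that contains the ports and avoids $Z$.

We claim that $\tilde J\subseteq K$. Let $e$ be an edge of $\tilde J$, and take a proper span as above that contains $\pi(e)$. Its only edges at the corners are the last edges of the paths $Q_h$. The subgraph of $\tilde J$ induced by the ports and the ends of $e$ is therefore a lift of an induced subgraph of this span. By Corollary 5 it extends to an admissible tree, which proves the claim.

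Now take a regular tree $S$ and replace its admissible tree by $\tilde J$. By (P1) and Proposition 6, the result is a subgraph of $H$ that consists of a copy of $\Gamma$ with four disjoint, non-trivial trees attached at its corners. These trees contain $T\cup F$. All vertices of degree one in the subgraph are positive, and exactly $|V(S)|-25$ of its vertices lie outside $\Gamma$.

Let $\sigma$ be the corner of $\Gamma$ whose attached tree contains $r$. Orient this tree away from $r$ and the other three away from their corners, and set $x=y=1$ on all four. On $\Gamma$, use the orientation of Proposition 3 for $\sigma$. Set all other variables to zero. This point is feasible for Formulation 1, and by (1) its value is $OPT+1$. □

**Proposition 8.** *A position remains a position after any reduction step.*

*Proof.* Rule (R1) preserves all live trees. By the consequences of Proposition 6, it neither deletes an element of $K$ nor fixes an inner vertex.

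Consider (R2) with sets $W$, $X$, and $X_0$. If a live tree $S$ meets $W$, then
$$V':=(V(S)\setminus W)\cup X$$
contains $T\cup F$ and induces a connected subgraph of $H$. Indeed, every component of $S-W$ contains a vertex with a neighbor in $W$. Since $X\setminus X_0\subseteq V(S)$, the optimality of $S$ gives
$$|W\cap V(S)|\le|X_0\setminus V(S)|\le|X_0|.\tag{2}$$

Suppose that a regular tree $S$ contains a deleted element. In case (a) we have $|X_0|\le1\le|W\cap V(S)|$. In case (b) we have $W\subseteq V(S)$ and $|X_0|\le|W|$. In both cases equality holds throughout (2). Hence no free vertex of $S$ belongs to $X$, and $V'$ is the vertex set of an optimal tree. In particular, $X$ has at most one vertex in each fiber.

We show that $W$ is disjoint from every admissible tree $A\subseteq S$. Assume that $w\in W\cap V(A)$. Choose a neighbor $v$ of $w$ in $A$ that is inner and is not adjacent in $A$ to any port other than $w$.

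Such a vertex exists. If $w$ is a port, take its unique neighbor. Otherwise $w$ has at least two neighbors in $A$. At most one of them is a port or adjacent to a port, since the ports are leaves at pairwise distance at least $64$.

All neighbors of $v$ in $A$ are free vertices of $S$, so none lies in $X$. Apply Proposition 4 with these neighbors as $D$, and with the vertices of $X$ in the fibers adjacent to $\pi(v)$ as $D'$. It yields a vertex $v'\notin Z\cup X\cup\{v\}$ in the fiber of $v$ that is adjacent to all of $D$ and has no neighbor in $X$.

Replacing $v$ by $v'$ in $A$ gives an admissible tree, so $\{w,v'\}$ is an edge of $H$. The condition on $X$ in (R2) now forces $v'\in W$. In case (b) this contradicts $W\subseteq V(S)$, because $S$ has only one vertex in this fiber. In case (a), the regular tree obtained by replacing $v$ with $v'$ contains two vertices of $W$, which contradicts (2).

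Every deleted element is a vertex of $W$ or has an end in $W$. Hence no element of $K$ is deleted, and (P1) is preserved. If a regular tree $S$ is destroyed, extend its admissible trees to a spanning tree of $H[V']$. This tree avoids $W$ and is regular after the step, so (P2) is preserved as well. □

### 4.2 Branching

**Proposition 9.** *Suppose that a node with a position of value $\varphi$ is branched on. Then either one child has a position of value $\varphi$, or both children have positions whose values sum to $\varphi$.*

*Proof.* Let $v$ be the branching vertex. If $v$ is not an inner vertex of any window, take a regular tree and the child in which it stays live. The position remains valid there, since this tree contains all ports.

Now let $v$ be an inner vertex of a window with parameters $\Sigma$, $\ell$, and $Z$, and put $i:=N-|Z|\ge1$. All other windows are left unchanged.

In the child that deletes $v$, add $v$ to $Z$, and drop the window if $i=1$. Some regular tree avoids $v$, so this gives a position. The factor contributed by this copy becomes $\binom{i-1+\ell}{\ell}$.

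For the child that fixes $v$, apply Proposition 2 with $z=\pi(v)$ and $k'=8^\ell$. If $\pi(v)$ is adjacent to a corner of $\Sigma$, then $v$ is adjacent to the corresponding port, because $v$ lies in a lift of a proper span. By Corollary 5, the paths $Q_h$ therefore have a lift that contains $v$ and the ports and avoids $Z$. Take the lifts of the corners $\sigma'_h$ as new ports.

Consider any lift of a span of $\Sigma'$ that contains the new ports and avoids $Z$. Together with the lifted paths, it forms an admissible tree of the old window that contains $v$. By Proposition 6, it is part of a regular tree that stays live in this child.

If $\ell=1$, drop the window. Otherwise replace it by $\Sigma'$ with the new ports and the same set $Z$. The new graph $K$ is contained in the old one. Its inner vertices were inner before and do not lie on the lifted paths, so none of them is fixed. In both cases we obtain a position, and the factor becomes $\binom{i+\ell-1}{\ell-1}$.

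The two factors sum to $\binom{i+\ell}{\ell}$. □

**Proposition 10.** *There is a constant $C$ such that for all integers $q,L,N\ge1$ there is a connected MWCSP instance with the following properties.*

1. *It has $4q$ positive vertices, and all other weights are $-1$.*
2. *It has at most $Cq\,8^{3L}(N+L)$ vertices and maximum degree at most $C(N+L)$.*
3. *Each of its ideal search trees has at least $\binom{N+L}{L}^q$ leaves.*

*Proof.* Take the instance of Section 3.3. The size bounds follow from $|V(B)|\le3(m+1)^3$ and $M=O(N+L)$.

At the root, give each copy the window with $\Sigma=V(B)$, ports $t_0,\dots,t_3$, and $Z=\emptyset$. This is a position of value $\binom{N+L}{L}^q$. By Proposition 7, every position at a closed node has value one. By Propositions 8 and 9 and induction from the leaves, a node with a position of value $\varphi$ has at least $\varphi$ leaves in its subtree. □

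With $q=1$ and $N=8^L$, four positive vertices force $n^{\Omega(\log n)}$ leaves. With $q=1$ and $N=L^2$, the maximum degree is only $O(\log^2n)$, and the number of leaves is still $n^{\Omega(\log\log n)}$.

For weights of this kind, four is the smallest possible number. Vicari [15, Theorem 1.5] proves that the directed cut relaxation with flow-balance constraints is exact for undirected Steiner tree instances with non-negative edge costs and at most three terminals. Formulation 1 implies that the sum of all $y$-values exceeds the sum of all $x$-values by one, so his theorem applies with unit edge costs. Thus, if $s\le3$ and all other weights are $-1$, branching on the positive vertices suffices, and eight leaves are enough.

The many ties in the construction are needed only to resist the idealization. Consider ordinary branch-and-bound, which performs no reduction steps and closes a node only if its LP is infeasible or has value at most the optimum. Replace the weights $-1$ by arbitrary numbers in $[-1-\frac1{3qm},-1]$, for instance so that the optimal vertex set is unique. The optimum does not increase, and the point constructed in Proposition 7 loses less than one. Keeping the positions of the unperturbed instance, one obtains the same bound on the number of leaves.

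## 5 A Matching Upper Bound

The lower bound charges a logarithmic number of fixings for each junction. The following strategy shows that this many suffice. It finds the junctions by binary search over distance layers.

**Proposition 11.** *Every MWCSP instance without zero weights has an ideal search tree with at most $(n+1)^{4s(\lceil\log_2n\rceil+3)}$ leaves. This tree uses no reduction steps, and its bounds need only the node separator inequalities.*

*Proof.* Close every node without a live tree at once. Distinct leaves have distinct sets $F$, so it suffices to fix at most $4s(\lceil\log_2n\rceil+3)$ vertices along any branch.

First branch on all positive vertices. Consider a resulting node with a live tree, and let $T'\ne\emptyset$ be its set of fixed vertices. Define costs $c:=0$ on $T'$ and $c:=-p>0$ on the other remaining vertices. Every live tree has cost $\gamma:=p(T')-OPT$.

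Call $y\in[0,1]^{V(H)}$ *feasible* if $y=1$ on $F$ and $y(Y)\ge1$ for every $Y\subseteq V(H)\setminus T'$ that separates two vertices of $T'$. Deleted vertices are given the value zero. The node separator inequalities for a root in $T'$ imply these conditions. A node can therefore be closed once $c^Ty\ge\gamma$ holds for all feasible $y$.

*Invariants.* Maintain a number $\lambda$ and disjoint vertex sets, called regions, which cover $T'$ and each of which meets $T'$. Let $H^*$ arise from $H$ by shrinking each region to a *terminal* of cost zero. The invariants are:

**(I1)** Every feasible $y$ has cost at least $\lambda$ on the union of the regions.

**(I2)** Every connected subgraph of $H^*$ that contains all terminals has cost at least $\gamma-\lambda$.

Initially the regions are the singletons of $T'$, and $\lambda=0$. Branching preserves both invariants. Together they imply that the image of a live tree in $H^*$ connects the terminals at minimum cost. If only one terminal is left, then $\lambda\ge\gamma$ and the node can be closed.

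The invariants are also preserved if two adjacent terminals are united, or if a terminal *absorbs* a fixed neighbor $f$ and $\lambda$ increases by $c(f)$. So two terminals can be *merged* whenever they are adjacent or share a fixed neighbor. Perform all possible merges before and after each of the searches below.

Call a terminal *saturated* if it has two fixed non-terminal neighbors. Suppose that at least two terminals remain and no merge is possible. If all terminals were saturated, two such edges at each terminal would form a forest. This forest extends to a spanning tree on the vertex set of the image of a live tree. The leaves of that spanning tree are non-terminals, which contradicts minimality. So some terminal $u$ is unsaturated, and we search from $u$.

*A search.* To *probe* a set of non-terminals, branch on its unfixed vertices one by one. Stop when two of its vertices are fixed, in which case the set is *thick*, or when no unfixed vertex remains. A set that is not thick is *thin*. A probe fixes at most two vertices. Every set probed below separates terminals, so a thin set retains exactly one vertex, and this vertex is fixed.

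Let $H^\circ$ be the graph $H^*$ at the start of the search. Let $d(v)$ be the minimum cost of a $(u,v)$-path in $H^\circ$, including the cost of $v$. Let $0=\rho_0<\dots<\rho_h$ be the values of $d$ up to the distance $\rho_h$ of the nearest other terminal. For $0<\tau\le\rho_h$, the layer
$$Y(\tau):=\{v\mid d(v)-c(v)<\tau\le d(v)\}$$
consists of non-terminals and contains all outside neighbors of $\{v\mid d(v)<\tau\}$.

Binary search with at most $\lceil\log_2n\rceil$ probes finds an index $j$ such that

- $j=0$ or $Y(\rho_j)$ is thin, and
- $j=h$ or $Y(\rho_{j+1})$ is thick.

If $j=0$, put $f:=u$. Otherwise let $f$ be the remaining vertex of $Y(\rho_j)$. Add
$$R:=\{v\mid d(v)<\rho_j\}\cup\{f\}$$
to the region of $u$, and increase $\lambda$ by $d(f)$.

To check (I1), note that for $0<\tau\le\rho_j$ the remaining vertices of $Y(\tau)$ lie in $R$ and have total $y$-value at least one. For $\rho_j<\tau\le d(f)$, use $y(f)=1$. Each vertex $v$ is counted for an interval of values $\tau$ of length at most $c(v)$. Integration shows that $y$ has cost at least $d(f)$ on $R\setminus\{u\}$.

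To check (I2), note that all remaining edges leaving $R$ start at $f$. Adding a shortest $(u,f)$-path of $H^\circ$ therefore turns a solution in the new graph into one in $H^\circ$, at an additional cost of at most $d(f)$.

Next, probe the neighborhood of the enlarged terminal. If it is thin, absorb its remaining vertex $f'$ and probe the new neighborhood. Stop before either probe if the terminal is adjacent to another terminal.

We claim that the second probe cannot be thin. Otherwise, a single remaining edge leaves $R\cup\{f'\}$, and it starts at $f'$. Let $S$ be a spanning tree of the image of a live tree in $H^\circ$. By minimality, the part of $S$ in $R\cup\{f'\}$ is a shortest $(u,f')$-path $Q$. This path passes through $f$, so its cost exceeds $\rho_j$.

There is a vertex $v$ of $S$ outside $Q$ with $d(v)-c(v)\le\rho_j$. If $j=h$, take the nearest other terminal. If $j<h$, take one of the two fixed vertices of $Y(\rho_{j+1})$, since a shortest path from $u$ contains at most one of them. Replacing $Q$ by a shortest path from $u$ to $v$ then connects the terminals of $H^\circ$ more cheaply, a contradiction.

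*Counting.* After the search, $u$ is saturated or is merged. A saturated terminal stays saturated until it is merged, because another terminal that takes over one of its fixed neighbors becomes adjacent to it. At most $2s-1$ terminals exist over the whole branch, and each is searched at most once. The number of fixed vertices is thus at most
$$s+(2s-1)\cdot2\,(\lceil\log_2n\rceil+2)\le4s(\lceil\log_2n\rceil+3).\qquad\square$$

**Corollary 12.** *Fix $\varepsilon>0$, let $n$ be sufficiently large, and let $4\le s\le n^{1-\varepsilon}$. Consider the instances with at most $n$ vertices, at most $s$ positive vertices, and no zero weights. The worst-case size of a smallest ideal search tree among them is*
$$n^{\Theta(s\log n)},$$
*where the constant in the lower bound depends on $\varepsilon$.*

*Proof.* The upper bound is Proposition 11. For the lower bound, use Proposition 10 with $q=\lfloor s/4\rfloor$ and $N=8^L$, where $L$ is maximal with $2Cq\,8^{4L}\le n$. Then $L=\Omega(\varepsilon\log n)$, and
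$$\binom{N+L}{L}^q\ge\left(\frac{8^L}{L}\right)^{qL}\ge4^{qL^2}=n^{\Omega(s\log n)}.\qquad\square$$

## 6 Conclusion and Outlook

This article has determined, up to a constant factor in the exponent, how much vertex branching remains in an idealized version of the algorithm of [13]. Better heuristics, exact solutions of its three $\mathcal{NP}$-hard reduction problems, and new deletion or fixing tests that preserve all optimal trees cannot together make the search tree polynomial, even for four positive vertices. The constants in the construction are very large, so the result concerns worst-case guarantees and makes no prediction for benchmark instances.

A polynomial guarantee for fixed $s$ needs an ingredient outside the model. Dynamic programming is one. Branching on arcs is another candidate, because an arc carries information about the direction of the junction, but it remains open whether it suffices. It is also open whether a bound like that of Proposition 11 holds when nodes can be closed only by their LP bound.

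## A Further Proofs

### A.1 Proof of Proposition 4

*Proof.* Insert each edge between fibers of adjacent points independently with probability $\frac12$. For a given triple $(z,D,D')$, the number of suitable vertices is binomially distributed with mean at least $2^{-84}M$. By the Chernoff bound, it is smaller than $2^{-85}M$ with probability at most $\exp(-2^{-87}M)$.

There are at most $3(m+1)^3(80M+1)^{84}$ triples, and $\log m=O(L)$. Take $M=C_0(N+L)$ for a sufficiently large absolute constant $C_0$. Then $2^{-85}M\ge N+3$, and the failure probabilities sum to less than one. □
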